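# Minimax Rates for Well-Specified Prediction-Powered Linear Regression with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Let

$$Y=X^\top\theta^\star+\varepsilon,\qquad \theta^\star\in\mathbb R^d,\qquad \mathbb E[\varepsilon\mid X]=0 .$$

The data are $n$ labeled pairs $(X_i,Y_i)$ and $N\ge n$ unlabeled covariates $\tilde X_j$, independent and with a common covariate law. A fixed predictor $f$ is evaluated at every covariate. Its error is $r(x):=f(x)-x^\top\theta^\star$.

**PPI estimator.** Let $\hat\theta_\lambda$ be any minimizer of the loss introduced in [2],

$$\frac1{2n}\sum_i(Y_i-X_i^\top\theta)^2+\frac{\lambda}{2N}\sum_j\big(f(\tilde X_j)-\tilde X_j^\top\theta\big)^2-\frac{\lambda}{2n}\sum_i\big(f(X_i)-X_i^\top\theta\big)^2, \tag{1}$$

and put $\Delta:=\hat\theta_\lambda-\theta^\star$.

**Question.** The paper [1] bounds $\Delta$ for a sub-Gaussian, well-conditioned design, its assumption (A1). It needs on the order of $d$ points in each sample and each stratum. It concludes that $\lambda=0$ is asymptotically optimal in the model above. What happens to the rate, the tuning and the allocation across strata if (A1) is deleted?

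For an arbitrary design, no coefficient estimator can control the usual prediction error (see [7], or let $\ell\to\infty$ in Theorem 3). We therefore measure the error at each truncation level $\ell>0$:

$$\mathcal E_\ell(v):=\mathbb E\min\{(X^\top v)^2,\ell^2\}.$$

Throughout, $0<\delta\le1/8$, $t:=\log(1/\delta)$ and $D:=d+t$. The constants $c,C$ are absolute.

**Answer.** Suppose that $\varepsilon$ and $r(X)$ have $\psi_2$-norm at most $\sigma$, that $D\le n\le N$, and that $\ell^2\ge\sigma^2\log(2en)$. Over all designs, the minimax $(1-\delta)$-quantile of $\mathcal E_\ell(\hat\theta-\theta^\star)$ has order

$$\sigma^2\,\frac Dn\log\frac{en}{D}+\ell^2\,\frac DN .$$

- PPI attains this rate for every fixed $\lambda\in(0,1)$. Its worst-case ratio to the minimax risk has exact order $1/(\lambda(1-\lambda))$.
- An estimator that ignores either the predictions or the unlabeled sample pays $\ell^2D/n$. For large $\ell$, this is worse by a factor of order $N/n$.
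- With bounded $\varepsilon$ and $r(X)$, and $\ell$ at least their bound, we find the rate for every stratified allocation with $1\le n_k\le N_k$. Stratified PPI attains it. The sub-Gaussian version has one extra confidence term. The best label allocation is proportional to $w_k\sigma_k^2$, in place of Neyman's $w_k\sigma_k$.

**Earlier work.** Stratified PPI is due to [3], and [4] gives a finite-sample analysis of PPI for means. Yuval and Rosset [5] study a similar mixed loss with known covariance and no predictor. For a given design law, they show that an interior mixing weight minimizes expected prediction error. Distribution-free linear regression is studied in [6, 12], using known covariance or nonlinear predictors. Those works allow misspecification, which we do not.

Stratification requires a lower bound on a Gram matrix whose rows have different, unrestricted laws. The bounds in [8, 9, 10] concern i.i.d. rows and depend on moment or small-ball quantities. Closest to our Lemma 2 is [11], where a uniform sample of rows is compared with a reweighted matrix at the cost of a factor $\log d$.

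## 2 Finite-Sample Error Bound for an Arbitrary Design

**Assumptions.** The law of $X$ is unrestricted. We work under either of two tail conditions:

- **(G)** $\mathbb Ee^{\varepsilon^2/\sigma^2}\le2$ and $\mathbb Ee^{r(X)^2/\sigma^2}\le2$.
- **(B)** $|\varepsilon|\le\sigma$ and $|r(X)|\le\sigma$ almost surely.

Together with the model, (G) is (A2)–(A3) of [1] with a common constant. On $[0,1]$, set

$$\varphi(x):=x\log(e/x)\ \text{ under (G)},\qquad \varphi(x):=x\ \text{ under (B)}.$$

In both cases $\varphi$ is concave and increasing, with $\varphi(0)=0$ and $\varphi(x)\ge x$. In this section $0<\lambda<1$ and $D\le n\le N$.

**Step 1: Normal equations.** Let $\hat\Sigma_n,\hat\Sigma_N$ be the two sample second-moment matrices, and let $H:=(1-\lambda)\hat\Sigma_n+\lambda\hat\Sigma_N$. The minimizers of (1) are given by $H\Delta=g_\varepsilon+g_r$, where

$$g_\varepsilon:=\frac1n\sum_iX_i\varepsilon_i,\qquad g_r:=\frac\lambda N\sum_j\tilde X_jr(\tilde X_j)-\frac\lambda n\sum_iX_ir(X_i).$$

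A solution exists because the range of $H$ contains every observed covariate. For $B\succeq0$, define

$$q(g,B):=\sup_v\{2v^\top g-v^\top Bv\}.$$

This function is jointly convex, is nonincreasing in $B$, and equals $g^\top B^+g$ when $g$ lies in the range of $B$. Hence

$$\Delta^\top H\Delta\le 2q(g_\varepsilon,H)+2q(g_r,H). \tag{2}$$

**Step 2: Curvature without a design assumption.** The argument uses a barrier, in the spirit of Batson–Spielman–Srivastava and Srivastava–Vershynin, and a variant of the leave-one-out leverage argument in [6, 11]. The tail bound comes from Marton's device of conditioning on the bad event and a Han-type entropy inequality.

Let $\psi(y):=y-y^2$ for $0\le y\le1/2$ and $\psi(y):=1/4$ for $y\ge1/2$. This function is concave and $C^1$, and

$$\psi'(y)=(1-2y)_+,\qquad \psi(y)^2\le\psi(y)-y\psi'(y)=\tfrac14\big(1-\psi'(y)\big)^2. \tag{3}$$

**Lemma 1.** *Let $R$ be convex and $C^1$ on the positive definite matrices. Suppose that for each $x\in\mathbb R^d$, the function $R(M)+x^\top Mx-\log\det M$ has a minimizer $M_x$. Then, for all $x,y$,*

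$$x^\top M_xx+y^\top M_yy\ge\psi(x^\top M_yx)+\psi(y^\top M_xy).$$

*Proof.* Write $u=x^\top M_xx$, $v=x^\top M_yx$, $u'=y^\top M_yy$ and $v'=y^\top M_xy$. Ratios belonging to a zero vector are read as zero.

Stationarity gives $M_x^{-1}=\nabla R(M_x)+xx^\top$. Subtract the same identity for $y$, pair with $M_y-M_x$, and use monotonicity of $\nabla R$. If $\rho_j$ are the eigenvalues of $M_x^{-1}M_y$, we get

$$\sum_j\frac{(\rho_j-1)^2}{\rho_j}\le(v-u)+(v'-u'). \tag{4}$$

If $v>u$, then $\rho_{\max}\ge v/u>1$. If $v'>u'$, then $\rho_{\min}\le u'/v'<1$. These are different eigenvalues, so

$$\frac{(v-u)_+^2}{uv}+\frac{(v'-u')_+^2}{u'v'}\le(v-u)+(v'-u'). \tag{5}$$

Since $\psi\le1/4$, we may assume $u,u'<1/2$. Put $u_0=x^\top M_0x$. Applied to the pair $(x,0)$, inequality (5) gives $0\le u_0-u\le uu_0$. Thus $u_0<1$ and $u_0-u\le1/2$. Inequality (4) for that pair now puts all its eigenvalues in $[1/2,2]$, so $M_x\preceq2M_0$. The same holds for $y$. Consequently $v,v'\le2$.

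We claim that

$$u-\psi(v)\ge(v-u)-\frac{(v-u)_+^2}{uv}. \tag{6}$$

This is clear if $u\ge v$. If $u<v$, the arithmetic–geometric mean inequality gives

$$2u-v+\frac{(v-u)^2}{uv}=u\Big(2+\frac1v\Big)+\frac vu-2-v\ge2\sqrt{1+2v}-2-v .$$

For $v\le1/2$, the right side is at least $v-v^2$, because $\sqrt{1+2v}\ge1+v-v^2/2$. On $[1/2,2]$ it is concave and exceeds $1/4$ at both endpoints. This proves (6). Add (6) to its primed version and apply (5). ∎

**Lemma 2.** *Let $Z_1,\dots,Z_m\in\mathbb R^d$ be independent with arbitrary laws $P_i$, and let $\mu=\sum_iP_i$. For $s>0$, with probability at least $1-e^{-s}$ there is a measurable $\omega:\mathbb R^d\to[0,1]$ such that*

$$\sum_iZ_iZ_i^\top\succeq\int zz^\top\omega(z)\,d\mu(z),\qquad \int(1-\omega)^2d\mu\le16(d+s).$$

*Proof.* For $T\subseteq[m]$, put $G_T=\sum_{i\in T}Z_iZ_i^\top$ and $\mu_T=\sum_{i\in T}P_i$. For $\gamma\ge0$, define

$$\Xi_T^\gamma:=\min\Big\{\int(1-\omega)^2d\mu_T:\ 0\le\omega\le1,\ \int zz^\top\omega\,d\mu_T\preceq G_T+\gamma I\Big\}.$$

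The feasible sets are nonempty, bounded and convex in $L^2(\mu_T)$. They are closed by Fatou's lemma, and hence weakly compact. So the minima are attained, and $\Xi_T^\gamma\uparrow\Xi_T:=\Xi_T^0$ as $\gamma\downarrow0$. This also shows that $\Xi_T$ is lower semicontinuous in $G_T$, hence measurable.

Average the optimizers for $T$ and $T^c$ with weights $d\mu_T/d\mu$ and $d\mu_{T^c}/d\mu$. By convexity,

$$\Xi_{[m]}\le\Xi_T+\Xi_{T^c}. \tag{7}$$

*A barrier solution.* Fix $T$ and $\gamma>0$, and let $F(M)=\int\psi(z^\top Mz)\,d\mu_T$. This function is bounded and concave. It is $C^1$ for $M\succ0$, since $\psi'(z^\top Mz)$ vanishes outside an ellipsoid. Let $M$ be the unique minimizer of

$$\operatorname{tr}\big(M(G_T+\gamma I)\big)-F(M)-\log\det M .$$

With $\omega(z)=\psi'(z^\top Mz)$, stationarity reads

$$G_T+\gamma I=\int zz^\top\omega\,d\mu_T+M^{-1}.$$

Thus $\Xi_T^\gamma\le4\Gamma$, where $\Gamma:=\frac14\int(1-\omega)^2d\mu_T$. Pairing the last display with $M$ and using (3) gives

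$$\Gamma\le d+F(M)-\sum_{i\in T}Z_i^\top MZ_i. \tag{8}$$

*Change of measure.* Let $Q$ be any law of $(Z_1,\dots,Z_m)$ with finite relative entropy with respect to $P=\bigotimes_iP_i$. Let $h(T)$ be the relative entropy of their marginals on $T$. For $i\notin T$, the chain rule gives

$$\partial_ih(T):=h(T\cup\{i\})-h(T)=\mathbb E_Q\,\mathrm{KL}\big(Q(Z_i\in\cdot\mid Z_T)\,\|\,P_i\big).$$

By convexity of relative entropy, this is nondecreasing in $T$.

Now take $i\in T$, condition on $Z_{T\setminus\{i\}}$, and let $\nu$ be the conditional law of $Z_i$ under $Q$. Then $M=M_{Z_i}$ in the notation of Lemma 1. Integrating that lemma against $\nu\otimes\nu$ yields

$$\mathbb E_Q\,Z_i^\top MZ_i\ge\mathbb E_Q\int\psi(z^\top Mz)\,d\nu(z).$$

For each fixed $M$, the variational formula for entropy gives

$$\int\psi\,d\nu+\mathrm{KL}(\nu\|P_i)\ge-\log\int e^{-\psi}dP_i\ge\int\big(\psi-\tfrac12\psi^2\big)dP_i .$$

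Sum over $i\in T$ and use (3) and (8). With $J(T):=\sum_{i\in T}\partial_ih(T\setminus\{i\})$, we obtain $\mathbb E_Q\Gamma\le d+\frac12\mathbb E_Q\Gamma+J(T)$. Since $\Gamma$ is bounded, we can rearrange and let $\gamma\downarrow0$:

$$\mathbb E_Q\,\Xi_T\le8d+8J(T). \tag{9}$$

*Random halves.* Let $T_\tau$ contain each index independently with probability $\tau$, and put $\bar h(\tau)=\mathbb Eh(T_\tau)$. The derivative $\bar h'(\tau)=\sum_i\mathbb E\,\partial_ih(T_\tau\setminus\{i\})$ is nondecreasing. Therefore

$$\mathbb EJ(T_{1/2})=\tfrac12\bar h'(\tfrac12)\le\bar h(1)-\bar h(\tfrac12)\le\mathrm{KL}(Q\|P).$$

The set $T_{1/2}$ and its complement have the same law. So (7) and (9) give

$$\mathbb E_Q\,\Xi_{[m]}\le16\big(d+\mathrm{KL}(Q\|P)\big).$$

If the event $\{\Xi_{[m]}>16(d+s)\}$ has probability $p>0$, take $Q$ to be $P$ conditioned on it. Then $\mathrm{KL}(Q\|P)=\log(1/p)$, and so $p\le e^{-s}$. ∎

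Apply Lemma 2 to the unlabeled sample with $s=\log(2/\delta)$. With probability at least $1-\delta/2$,

$$\hat\Sigma_N\succeq\mathbb E[\omega(X)XX^\top],\qquad \mathbb E(1-\omega(X))^2\le32D/N,$$

where the expectations are over a fresh $X$. For $0\le y\le\ell^2$ we have $y\le2\omega y+\ell^2(1-\omega)^2$. On this event, therefore,

$$\mathcal E_\ell(v)\le2\,v^\top\hat\Sigma_Nv+32\,\ell^2D/N\qquad\text{for all }v\text{ and }\ell. \tag{10}$$

**Step 3: Self-normalized fluctuations.** Write $\|\cdot\|_t$ for the $L^t$ norm. The next bound combines Efron's symmetry argument for self-normalized sums with the classical Gaussian mixture identity.

**Lemma 3.** *Let $(z_i,B_i,\xi_i)_{i\le n}$ be independent triples with $B_i\succeq0$ and $z_iz_i^\top\preceq\xi_i^2B_i$. Let $s_i$ be independent uniform signs, independent of the triples. Suppose that $\mathbb Ee^{\xi_i^2/c_i}\le2$ in case (G), or that $\xi_i^2\le c_i$ in case (B). Then*

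$$\Big\|q\Big(\sum_is_iz_i,\sum_iB_i\Big)\Big\|_t\le16\max\Big\{\sum_ic_i\varphi(x_i):x\in[0,1]^n,\ \sum_ix_i\le D\Big\}+8t\,c_{\max}.$$

*In case (B), the last term can be omitted.*

*Proof.* If $V\ge0$ and $\mathbb Ee^{V/a}\le e^m$, then $\|V\|_t\le a(m+t)$. This follows from $y_+^t\le t^te^y$ with $y=V/a-m$.

Fix $b>0$, and put $B=\sum_iB_i$ and $T=\{i:\xi_i^2\le2b\}$. The vectors $a_i=(B^+)^{1/2}z_i/\sqrt{2b}$ satisfy $\sum_{i\in T}a_ia_i^\top\preceq I$. Let $W=\|\sum_{i\in T}s_ia_i\|_2^2$, and let $g$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{W/4}=\mathbb E\exp\Big(\sum_{i\in T}s_i\,g^\top a_i/\sqrt2\Big)\le\mathbb Ee^{\|g\|_2^2/4}=2^{d/2},$$

so $\|W\|_t\le4D$. By Cauchy–Schwarz,

$$q\Big(\sum_{i\notin T}s_iz_i,B\Big)\le\sum_{i\notin T}\xi_i^2\le2V,\qquad V:=\sum_i(\xi_i^2-b)_+ .$$

Hence $q(\sum_is_iz_i,B)\le4bW+4V$, whose $L^t$ norm is at most $16bD+4\|V\|_t$.

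Set $m_i(b):=\max_{0\le x\le1}\{c_i\varphi(x)-bx\}$. In case (B), $m_i(b)=(c_i-b)_+$, so $V\le\sum_im_i(b)$.

In case (G), $m_i(b)=c_ie^{-b/c_i}$. Take $\eta=1/(2c_{\max})$ and integrate the tail bound $\mathbb P(\xi_i^2>b+y)\le2e^{-(b+y)/c_i}$. This gives $\mathbb Ee^{\eta(\xi_i^2-b)_+}\le1+4\eta\,m_i(b)$. By independence,

$$\|V\|_t\le4\sum_im_i(b)+2t\,c_{\max}.$$

Finally, $\inf_{b>0}\{bD+\sum_im_i(b)\}$ equals the stated maximum by Lagrange duality. ∎

**Step 4: Bias cancellation by exchanging the two samples.** For $g_\varepsilon$, take

$$z_i=\frac{X_i\varepsilon_i}{n},\qquad B_i=\frac{1-\lambda}{n}X_iX_i^\top,\qquad \xi_i^2=\frac{\varepsilon_i^2}{n(1-\lambda)} .$$

We have $H\succeq\sum_iB_i$, and the $z_i$ are centered given the covariates. Conditional symmetrization gives

$$\|q(g_\varepsilon,H)\|_t\le4\Big\|q\Big(\sum_is_iz_i,\sum_iB_i\Big)\Big\|_t .$$

Lemma 3 applies with $c_i=\sigma^2/(n(1-\lambda))$.

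For $g_r$, fix an injection $\pi:[n]\to[N]$, write $X_i'=\tilde X_{\pi(i)}$, and take

$$z_i=\frac\lambda n\big(X_i'r(X_i')-X_ir(X_i)\big),\qquad B_i=\frac{\lambda(1-\lambda)}n\big(X_iX_i^\top+X_i'X_i'^\top\big).$$

By Cauchy–Schwarz, $z_iz_i^\top\preceq\xi_i^2B_i$ with $\xi_i^2=\big(r(X_i)^2+r(X_i')^2\big)/(n(1-\lambda))$.

The average of $\sum_iz_i$ over all $\pi$ is $g_r$, and the average of $\sum_iB_i$ is at most $H$. By convexity of $q$ and Minkowski's inequality, it suffices to bound $\|q(\sum_iz_i,\sum_iB_i)\|_t$ for one $\pi$. Exchanging $X_i$ with $X_i'$ preserves the law of the covariates, fixes $B_i$ and negates $z_i$. We may therefore insert independent signs and apply Lemma 3 with $c_i=2\sigma^2/(n(1-\lambda))$.

Substituting both bounds into (2), and using concavity of $\varphi$,

$$\|\Delta^\top H\Delta\|_t\le\frac{192\,\sigma^2}{1-\lambda}\Big(\varphi(D/n)+\frac tn\Big). \tag{11}$$

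**Step 5: Final bound.** By Markov's inequality, $\Delta^\top H\Delta$ exceeds $e^2$ times the right side of (11) with probability at most $\delta^2\le\delta/2$. Also $t/n\le\varphi(D/n)$ and $H\succeq\lambda\hat\Sigma_N$. With (10), this proves the following.

**Theorem 1.** *Assume the model of Section 1 with (G) or (B), and let $0<\lambda<1$ and $D\le n\le N$. For every design, with probability at least $1-\delta$,*

$$\mathcal E_\ell(\Delta)\le\frac{C\sigma^2\varphi(D/n)}{\lambda(1-\lambda)}+\frac{32\,\ell^2D}{N}\qquad\text{for all }\ell>0 .$$

**Euclidean error.** Suppose also that $\mathbb E(X^\top u)^2\ge\kappa_0>0$ for all unit vectors $u$. By compactness, some $\ell_0$ satisfies $\mathcal E_{\ell_0}(u)\ge\kappa_0/2$ for all such $u$. If $N\ge128\,\ell_0^2D/\kappa_0$, then (10) gives $\hat\Sigma_N\succeq\kappa_0I/8$. On the event of Theorem 1,

$$\|\Delta\|_2^2\le\frac{C\sigma^2\varphi(D/n)}{\kappa_0\,\lambda(1-\lambda)} .$$

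The tails of the design thus enter only through the required number of unlabeled points.

## 3 Minimax Rate for Stratified PPI

Let $S\in\{1,\dots,K\}$ be the stratum, with known probabilities $w_k>0$. From the conditional law in stratum $k$ we independently draw $n_k$ labeled and $N_k$ unlabeled points. Put $n=\sum_kn_k$ and $N=\sum_kN_k$. The stratified estimator minimizes the $w_k$-weighted sum of the losses (1), with parameter $\lambda_k$ in stratum $k$.

### 3.1 Assumptions

We assume that $1\le n_k\le N_k$ and $\mathbb E[\varepsilon\mid X,S]=0$. Either (G) holds in every stratum or (B) does, with constant $\sigma_k>0$ in stratum $k$. Define

$$\mathcal A:=\max\Big\{\sum_kw_k\sigma_k^2\,\varphi(x_k):\ x\in[0,1]^K,\ \sum_kn_kx_k\le D\Big\},$$

$$\mathcal B_N:=\max\Big\{\sum_kw_kx_k:\ x\in[0,1]^K,\ \sum_kN_kx_k\le D\Big\}.$$

Define $\mathcal B_n$ in the same way, with $n_k$ in place of $N_k$. Under (G), put

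$$\mathcal C:=t\max_k\frac{w_k\sigma_k^2}{n_k},\qquad \ell_*^2:=\log(2en)\max_k\sigma_k^2 .$$

Under (B), put $\mathcal C:=0$ and $\ell_*:=\max_k\sigma_k$.

Let $\mathcal R(\hat\theta)$ be the supremum of the $(1-\delta)$-quantile of $\mathcal E_\ell(\hat\theta-\theta^\star)$ over all distributions and predictors satisfying these assumptions. Let $\mathcal R^\star$ be its infimum over all estimators of $\theta^\star$.

### 3.2 Main Proof

**Step 1: Upper bound.** Apply Lemma 2 once, to all the rescaled unlabeled vectors $\sqrt{w_k/N_k}\,\tilde X_{k,j}$. No union bound over strata is needed. With probability at least $1-\delta/2$, we obtain functions $\omega_k$ with values in $[0,1]$ such that

$$\tilde H:=\sum_kw_k\hat\Sigma_{N,k}\succeq\mathbb E[\omega_S(X)XX^\top],\qquad \sum_kN_ky_k\le32D,$$

where $y_k:=\mathbb E[(1-\omega_k(X))^2\mid S=k]$. The vector $y/32$ is feasible for $\mathcal B_N$, so $\sum_kw_ky_k\le32\mathcal B_N$. As in (10),

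$$\mathcal E_\ell(v)\le2\,v^\top\tilde Hv+32\,\ell^2\mathcal B_N .$$

The Hessian $H$ and the scores are now the $w_k$-weighted sums of their stratum versions. Repeat Step 4 of Section 2, replacing $1/n$ by $w_k/n_k$ and $\lambda$ by $\lambda_k$, and choosing injections within strata. Lemma 3 applies with

$$c_i=\frac{w_k\sigma_k^2}{n_k(1-\lambda_{\max})}$$

for the noise, and with twice this value for the prediction error. By concavity, its maximum is attained at a vector that is constant within strata. Hence

$$\|\Delta^\top H\Delta\|_t\le\frac{192(\mathcal A+\mathcal C)}{1-\lambda_{\max}} .$$

Markov's inequality and $H\succeq\lambda_{\min}\tilde H$ finish the proof of the next bound.

**Theorem 2.** *Under the assumptions of Section 3.1, let all $\lambda_k\in(0,1)$. With probability at least $1-\delta$,*

$$\mathcal E_\ell(\Delta)\le\frac{C(\mathcal A+\mathcal C)}{\lambda_{\min}(1-\lambda_{\max})}+32\,\ell^2\mathcal B_N\qquad\text{for all }\ell>0 .$$

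**Step 2: Three families of hard designs.** Fix $x\in[0,1]^K$ and amplitudes $\alpha_k\le\ell$, and put $U=\sum_kw_kx_k\alpha_k^2$. Choose $m\le d$ and $p>0$ with $mp\le1/4$.

In stratum $k$, a covariate has each type $j\in\{1,\dots,m\}$ with probability $px_k$, and equals zero otherwise. Take $\varepsilon=0$, and let $\theta^\star=\zeta$ be uniform on $\{\pm1\}^d$. We use three families:

| Family | Covariate of type $j$ | $f(z)$ | Observations that can reveal $\zeta_j$ |
|---|---|---|---|
| (a) | $\alpha_ke_j$ | $0$ | labeled points of type $j$ |
| (b) | $\alpha_k\zeta_je_j$ | $\lVert z\rVert_1$ | all points of type $j$ |
| (c) | $\alpha_ke_j$ | $z^\top\zeta$ | labeled points of type $j$, if $f$ is not used |

In (b) and (c), $r(X)=0$, so the assumptions hold for any amplitudes.

Let $m_k$ be the number of observations in stratum $k$ that the estimator uses and that can reveal a sign. Suppose that $\sum_km_kx_k\le D$ and that the family satisfies the assumptions. We claim that

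$$\mathcal R(\hat\theta)\ge U/36. \tag{12}$$

Condition on the types. If type $j$ is absent from those observations, then $\zeta_j$ is independent of $\hat\theta$. So $|\hat\theta_j-\zeta_j|\ge1$ with probability at least $1/2$. Each such error contributes at least $pU$ to the loss. We make two choices of $(m,p)$.

- Take $m=d$ and $p=1/(4D)$. Each type is absent with probability at least $3/4$, so the expected fraction of errors is at least $3/8$. That fraction is therefore at least $1/8$ with probability at least $2/7>\delta$. The loss is then at least $dU/(32D)$.
- Take $m=1$ and $p=t/(4D)$. The single type is absent with probability $\prod_k(1-px_k)^{m_k}\ge e^{-2pD}=\sqrt\delta$. The loss is at least $tU/(4D)$ with probability at least $\sqrt\delta/2>\delta$.

These probabilities are averages over $\zeta$, so each bound holds for some fixed $\zeta$. Since $\max\{d/32,t/4\}\ge D/36$, this proves (12).

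**Step 3: Final bound.** Let $\ell\ge\ell_*$, and let $x^*$ attain $\mathcal A$. In family (a), take

$$x_k=\tfrac12(x_k^*+1/n),\qquad \alpha_k^2=\sigma_k^2\,\varphi(x_k)/x_k .$$

Then $\sum_kn_kx_k\le D$ and $\alpha_k\le\ell_*$, and concavity gives $U\ge\mathcal A/2$. Under (B), $|r(X)|\le\sigma_k$ in stratum $k$. Under (G),

$$\mathbb E\big[e^{r(X)^2/\sigma_k^2}\mid S=k\big]\le1+\frac{x_k}4\cdot\frac e{x_k}<2 .$$

Thus $\mathcal R^\star\ge\mathcal A/72$.

In family (b), take $\alpha_k=\ell$, and let $x$ be half of a maximizer for $\mathcal B_N$. Since $n_k+N_k\le2N_k$, (12) gives $\mathcal R^\star\ge\ell^2\mathcal B_N/72$.

If the estimator ignores the unlabeled sample, we may take $m_k=n_k$ in family (b). If it ignores the predictions, we may do the same in family (c). In both cases take $\alpha_k=\ell$ and let $x$ attain $\mathcal B_n$. Combining these bounds with Theorem 2 gives the main result.

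**Theorem 3.** *Under the assumptions of Section 3.1, for every $\ell\ge\ell_*$,*

$$c\,(\mathcal A+\ell^2\mathcal B_N)\le\mathcal R^\star\le C\,(\mathcal A+\mathcal C+\ell^2\mathcal B_N).$$

*Stratified PPI with all $\lambda_k=1/2$ achieves the upper bound. Every estimator that ignores either the unlabeled sample or the predictions has $\mathcal R(\hat\theta)\ge\ell^2\mathcal B_n/36$.*

Under (B) the two bounds always match. Under (G), let $n'$ be the total number of labels in the strata that maximize $w_k\sigma_k^2/n_k$. Taking $x_k=\min\{1,t/n'\}$ on those strata, and zero elsewhere, gives

$$\mathcal C\le\max\{1,t/n'\}\,\mathcal A .$$

So the bounds match up to absolute constants when $n'\ge t$, and up to a factor $C\log(1/\delta)$ in general. The case $K=1$, $D\le n$ is the rate announced in Section 1.

### 3.3 Why the optimal allocation changes

Fix the budgets, with $D\le n\le N$, and ignore rounding for the moment. The constant vectors $x_k=D/n$ and $x_k=D/N$ show that every allocation has

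$$\mathcal A\ge\varphi(D/n)\sum_kw_k\sigma_k^2,\qquad \mathcal B_N\ge D/N .$$

By Jensen's inequality, both are equalities when

$$n_k\propto w_k\sigma_k^2,\qquad N_k\propto w_k .$$

For this allocation $n'=n$, so $\mathcal C\le\mathcal A$. Rounding up and enforcing $N_k\ge n_k$ increases none of $\mathcal A$, $\mathcal B_N$ and $\mathcal C$. If $K\le n$, it multiplies each budget by at most four.

Neyman's rule $n_k\propto w_k\sigma_k$ can be much worse. Under (B), take equal weights, $\sigma_1=\sqrt K$, all other $\sigma_k=1$, and $n\ge D\sqrt K$. Neyman's rule gives $n_1\le n/\sqrt K$, and hence $\mathcal A\ge D\sqrt K/n$. The optimum is at most $2D/n$. The reason is that, without (A1) in each stratum, all $d$ directions may be observable only in the stratum where labels are scarcest relative to $w_k\sigma_k^2$.

The unlabeled allocation also differs from the rule $N_k\propto w_k\lambda_k\sigma_{r,k}$ of [1]. Family (b) shows that unlabeled points are needed even where the predictor is exact.

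## 4 Worst-Case Tuning: The Choice of $\lambda$

Return to $K=1$, under either (G) or (B). For $\lambda\in[0,1]$, define

$$\varrho(\lambda):=\sup\frac{\mathcal R(\hat\theta_\lambda)}{\mathcal R^\star},$$

where the supremum is over $d$, $\sigma$, $\delta\le1/8$, $D\le n\le N$ and $\ell\ge\ell_*$. At the endpoints, $\hat\theta_\lambda$ may be defined arbitrarily when $H$ is singular. Theorems 1 and 3 give $\varrho(\lambda)\le C/(\lambda(1-\lambda))$.

For the converse, take $d=\sigma=1$, $\delta=1/8$, $n\ge4$, $\theta^\star=0$ and $f=0$. Put $a^2=\log(1+n)$ under (G) and $a=1$ under (B). In both designs below, the noise is uniform on $\{\pm a\}$ at one atom of mass $1/(2n)$, and is zero elsewhere. The assumptions then hold, $a\le\ell_*\le Ca$, and

$$\mathcal R^\star\le C\big(a^2/n+\ell^2/N\big).$$

**Small $\lambda$.** Let $\lambda\le1/2$, and choose $s\in(0,1)$ with $s^2\ge\lambda$. Let $X$ equal $s$ or $1$ with probability $1/(2n)$ each, and zero otherwise. Put the noise at $s$.

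With probability at least $1/(2e)$, exactly one labeled covariate is nonzero and it equals $s$. Independently, $n\hat\Sigma_N\le4$ with probability at least $3/4$. Both events occur with probability at least $3/(8e)>\delta$. Then $0<nH\le5s^2$, so $|\Delta|\ge a/(5s)$ and

$$\mathcal E_\ell(\Delta)\ge\frac1{2n}\min\Big\{\ell^2,\frac{a^2}{25s^2}\Big\}.$$

Taking $\ell^2=\ell_*^2N/n$ with $N$ large gives $\varrho(\lambda)\ge c/s^2$.

**Large $\lambda$.** Let $\lambda\ge1/2$, and choose $s\in(0,1)$ with $s^2\ge1-\lambda$. Take $N=n$ and $\ell=\ell_*$. Let $X=1$ with probability $1/(2n)$ and $X=s/\sqrt n$ otherwise. Put the noise at $1$.

With probability at least $1/(2e)>\delta$, exactly one of the $2n$ covariates equals $1$, and it is labeled. Then $0<nH\le2s^2$, so $|\Delta|\ge a/(2s^2)$ and

$$\mathcal E_\ell(\Delta)\ge\frac12\min\Big\{\ell^2,\frac{a^2}{4s^2n}\Big\}.$$

Taking $n$ large gives $\varrho(\lambda)\ge c/s^2$.

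**Optimal $\lambda$.** Letting $s^2$ decrease to $\min\{\lambda,1-\lambda\}$ completes the proof of the last result.

**Theorem 4.** *In the unstratified model, under (G) or (B),*

$$\frac{c}{\lambda(1-\lambda)}\le\varrho(\lambda)\le\frac{C}{\lambda(1-\lambda)}\quad(0<\lambda<1),\qquad \varrho(0)=\varrho(1)=\infty .$$

For a fixed regular design, the asymptotic covariance in [1] exceeds that of least squares by a term proportional to $\lambda^2$, which favors $\lambda=0$. Uniformly over designs and in finite samples, that choice is worse than minimax by an unbounded factor, whereas $\lambda=1/2$ is optimal up to an absolute constant.

## References

1. *Finite-Sample Analysis of Prediction-Powered Linear Regression.* Manuscript.
2. A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
3. A. Fisch et al. Stratified prediction-powered inference for hybrid language model evaluation. 2024.
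4. P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
5. O. Yuval, S. Rosset. Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526.
6. J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
7. O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.
8. R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
9. V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580.
10. P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.
11. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099.
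12. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
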